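# Data-driven Observers for Intermittent Unknown Inputs: Sharp Sensor Requirements for Generic Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown-input observer (UIO) for arbitrary inputs needs at least as many sensors as there are independent unknown inputs. We show that, for generic linear systems with intermittent unknown inputs and sensor attacks, what matters is instead the number of nonzero entries per time step, even though their times and locations are unknown. For worst-case amplitudes and a prescribed activity budget, we give necessary and sufficient conditions on the sensor count, system order and delay, apart from one boundary rate and provided at most half of the input channels can act at once. For continuously distributed amplitudes and stationary ergodic activity, the threshold is the mean activity. With more sensors, exact estimation has probability close to one for large order and delay. With fewer, a fixed fraction of the estimates is wrong. Under a checkable excitation condition, both observers are obtained from one noiseless input-output-state record with random amplitudes, without measuring the unknown inputs. The key step extends the Schoenberg–Whitney theorem from splines to linear systems with any cyclic continuous-time dynamics, a generic sampling period, and generic input and output matrices. The observers use exhaustive search, and we do not claim computational efficiency.

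## I. Introduction

Unknown-input observers estimate the state of a system when some of its inputs cannot be measured. Their existence conditions are classical [1], [2]. With $r$ independent unknown inputs and $p$ sensors they require $p\ge r$, and delaying the estimate does not remove this requirement [3].

Turan and Ferrari-Trecate [4] used the Fundamental Lemma [5] to design a UIO from a record of inputs, outputs and states, and applied it to attack detection in microgrids. Disarò and Valcher [6] proved that, for sufficiently rich data, the data-driven and model-based existence conditions coincide. Recent extensions treat descriptor systems [7] and deadbeat observers [8]. These designs work with the linear span of the data, and so guard against all unknown inputs acting at all times. Yet a network may contain many more loads than sensors, while each load switches only occasionally. The record contains this information, but its span does not.

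Sparse unknown inputs have been studied for known models. Recovery guarantees appear in [9], invertibility is characterized in [10], and [11] surveys the area. The standard assumption allows $s$ nonzero entries at every step, which forces $p\ge 2s$ when $r\ge 2s$. Similarly, secure estimation against a fixed set of $s$ attacked sensors needs $p>2s$ [12]. In both cases the sensors must match the peak activity.

In this paper, we show that they only need to match the average activity. The state stores a burst of unknown inputs until the sensors have had time to resolve it, like a queue with capacity $n$ and service rate $p$. We prove that this description is exact for generic time-invariant systems, for every activity pattern and every horizon. We then derive sharp existence conditions for observers that do not know the pattern, and construct these observers from noiseless data. In particular, one sensor can suffice for any number $r\le n$ of unknown inputs.

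The closest precedents come from coding theory. For erasures at known positions, a queue of this kind is the *information debt* of a streaming code [13], [14], and explicit finite-memory codes attain it [15]. Related rank properties define convolutional codes with maximum distance profile [16], [17]. Our Lemma 7 is the state-space counterpart of the information-debt criterion. Here, however, the continuous-time dynamics may be prescribed, the positions of the events are unknown, and no model is supplied. Thresholds given by degrees of freedom per sample are also familiar when the measurement operator can be designed [18], [19]. Our design step follows the idea of finding sparse vectors in a row space [20], and recognizes them by a property of cyclic flats in transversal matroids [21].

Section II states the problem, and Section III contains the results and proofs. Section IV discusses switching loads, and Section V concludes.

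### Notation

We write $v_{[i:j]}$ for the stacked vectors $v_i,\dots,v_j$ and $\mathrm{col}(\cdot)$ for vertical concatenation. The matrix $M_Z$ consists of the columns of $M$ indexed by $Z$. We set $a^+=\max(a,0)$, and $a_+^{j}$ equals $a^j$ for $a>0$ and zero otherwise. Time intervals contain integers only. A square matrix is *cyclic* if it is similar to a companion matrix, as is the case when its eigenvalues are distinct. "Almost every" refers to Lebesgue measure.

## II. Problem Formulation

Consider the system

$$
x_{t+1}=Ax_t+Bu_t+Ed_t,\qquad y_t=Cx_t+\phi_t, \tag{1}
$$

with state $x_t\in\mathbb R^n$, known input $u_t\in\mathbb R^m$, unknown input $d_t\in\mathbb R^r$, output $y_t\in\mathbb R^p$, and unknown sensor attack $\phi_t\in\mathbb R^p$. We assume $p,r\ge1$ and $\operatorname{rank}E=r$. The *events* at time $t$ are the nonzero entries of $d_{t-1}$ and $\phi_t$, and their values are the *amplitudes*.

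**Definition 1 (Pattern).** A pattern $\mathcal P$ on $[0,N]$ is a sequence of sets $S_t\subseteq\{1,\dots,r\}$ and $F_t\subseteq\{1,\dots,p\}$, with $S_0=\emptyset$. We write $a_t=|S_t|$ and $b_t=|F_t|$. A trajectory *follows* $\mathcal P$ if $d_{t-1}$ vanishes outside $S_t$ and $\phi_t$ vanishes outside $F_t$. It is *hidden* if, in addition, $u=0$ and $y=0$. The subspace $\mathcal Y(\mathcal P)$ consists of the outputs $y_{[0:N]}$ of all trajectories with $u=0$ that follow $\mathcal P$, with $x_0$ free.

We limit the worst-case activity as in network calculus [22]. A *budget* is a nondecreasing, subadditive, unbounded function $\beta$ from the positive integers to themselves. Its *rate* is $\rho=\lim_\ell\beta(\ell)/\ell=\inf_\ell\beta(\ell)/\ell$. A pair $(d,\phi)$ is *admissible* if any $\ell$ consecutive times contain at most $\beta(\ell)$ events. The amplitudes are unrestricted.

**Definition 2 (UIO).** A UIO with delay $k$ for the budget $\beta$ is a sequence of maps $(u_{[0:t+k]},y_{[0:t+k]})\mapsto\hat x_t$ such that $\hat x_t-x_t\to0$ for every $x_0$, every $u$ and every admissible $(d,\phi)$.

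As in [4], the model is unknown, and states are measured only in an offline experiment. The *historical data* form the matrices

$$
X_p=[\bar x_0\cdots\bar x_{T-1}],\quad X_f=[\bar x_1\cdots\bar x_T],\quad U=[\bar u_0\cdots\bar u_{T-1}],\quad Y=[\bar y_0\cdots\bar y_{T-1}].
$$

Neither $D=[\bar d_0\cdots\bar d_{T-1}]$ nor the positions of its nonzero entries are available.

**Assumption 3.** The historical data are noiseless and free of attacks. Given the positions of the nonzero entries of $D$, these entries, $\bar x_0$ and $U$ have a joint density.

With each pattern we associate the *backlog* $q_t$, defined by $z_0=n$ and

$$
\begin{aligned}
z_t&=q_{t-1}+a_t\quad(t\ge1),\\
\gamma_t&=\min\{p,\ \min(n,z_t)+b_t\},\\
q_t&=\min(n,z_t)+b_t-\gamma_t .
\end{aligned} \tag{2}
$$

Here $z_t$ counts the unknowns entering $x_t$, of which at most $n$ can be stored. The number $\gamma_t$ counts the outputs that are attacked or spent on resolving these unknowns. We say that the backlog *overflows* at $t$ if $z_t>n$.

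**Definition 4 (Regular system).** The triple $(A,E,C)$ is regular if $\dim\mathcal Y(\mathcal P)=\sum_{t=0}^N\gamma_t$ for every $N$ and every pattern $\mathcal P$ on $[0,N]$.

## III. Data-Driven UIO

We proceed in three steps. Theorem 6 shows that regularity is generic, and Lemma 7 determines which states can be recovered when the pattern is known. Lemma 10 represents the trajectories with a given pattern through the historical data. Theorems 12 and 13 then give the observers and the matching impossibility results.

### A. Regular systems

Regularity imposes infinitely many rank conditions on a single time-invariant triple. We obtain all of them from the following classical result.

**Lemma 5 (Schoenberg–Whitney [23]).** Let $\kappa_1<\dots<\kappa_L$ and $s_1<\dots<s_L$ be $2L$ distinct real numbers. The matrix $[(s_i-\kappa_j)_+^{n-1}]_{i,j}$ is nonsingular if and only if $\kappa_i<s_i$ for all $i$ and $s_i<\kappa_{i+n}$ for all $i\le L-n$.

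**Theorem 6 (Genericity).** Fix $n$, $p$ and $r\le n$.

1. Almost every triple $(A,E,C)$ is regular.
2. Let $A_c$ be any cyclic matrix. For all sampling periods $T_s>0$ outside a countable set, $(e^{A_cT_s},E,C)$ is regular for almost every $(E,C)$.

*Proof.* Fix a pattern, and consider the trajectories that follow it with $u=0$. Let $K_t^-$ be the space of states $x_t$ compatible with $y_{[0:t-1]}=0$, and $K_t$ the space compatible with $y_{[0:t]}=0$. Then $K_0^-=\mathbb R^n$ and $K_t^-=AK_{t-1}+\operatorname{range}E_{S_t}$. The space $K_t$ is the kernel of the unattacked rows of $C$ on $K_t^-$. Therefore, extending the horizon from $t-1$ to $t$ increases $\dim\mathcal Y$ by

$$
b_t+\dim K_t^--\dim K_t. \tag{3}
$$

*Upper bound for all systems.* Put

$$
R_t=\sum_{j\le t}(\dim K_j^--\dim K_j),\qquad G_t=\sum_{j\le t}(\gamma_j-b_j),
$$

with $R_{-1}=G_{-1}=0$. We show by induction that $R_t\le G_t$ and $R_t+\dim K_t\le G_t+q_t$. First,

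$$
R_t+\dim K_t=R_{t-1}+\dim K_t^-\le G_{t-1}+\min(n,z_t)=G_t+q_t .
$$

The inequality is immediate for $t=0$. For $t\ge1$ it follows from $\dim K_t^-\le\min(n,\dim K_{t-1}+a_t)$ and the two induction hypotheses. Since also $R_t\le R_{t-1}+p-b_t$, we get $R_t\le G_{t-1}+\min(p-b_t,n,z_t)=G_t$. Hence $\dim\mathcal Y(\mathcal P)\le\sum_t\gamma_t$.

*One regular system.* Take as state space the polynomials in $s$ of degree less than $n$. Choose

$$
-\tfrac12<\eta_1<\dots<\eta_n<0<\sigma_1<\dots<\sigma_p<\tfrac12 .
$$

Let $A_*$ be the shift $x(s)\mapsto x(s+1)$. Let the $i$-th column of $E_*$ be $(s-\eta_i)^{n-1}$, and let $C_*$ evaluate a polynomial at $\sigma_1,\dots,\sigma_p$.

Expand $x_0$ in the basis $(s-\eta_i)^{n-1}$, $i\le n$. Call *knots* the numbers $\eta_1,\dots,\eta_n$ and $t+\eta_i$ with $i\in S_t$. Call *sites* the numbers $t+\sigma_j$ with $j\notin F_t$. The unattacked outputs are then the values at the sites of the spline

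$$
\sum_{\text{knots }\kappa}c_\kappa\,(s-\kappa)_+^{n-1},
$$

whose coefficients are the coordinates of $x_0$ and the input amplitudes. So $\dim\mathcal Y(\mathcal P)$ equals $\sum_tb_t$ plus the rank of this evaluation map.

Sweep the real line from left to right. Each knot joins a waiting line, unless $n$ knots are already waiting. Each site removes the oldest waiting knot, if there is one. By (2), the sites of time $t$ remove $\gamma_t-b_t$ knots and leave $q_t$ waiting.

Let $\kappa_1<\dots<\kappa_L$ be the removed knots and $s_1<\dots<s_L$ the sites that remove them, so that $L=G_N$. Clearly $\kappa_i<s_i$. Also $s_i<\kappa_{i+n}$, since otherwise $n$ knots would be waiting when $\kappa_{i+n}$ arrives. By Lemma 5, the rank is at least $G_N$. Thus $(A_*,E_*,C_*)$ is regular.

*Genericity.* For each pattern, the condition $\dim\mathcal Y(\mathcal P)\ge\sum_t\gamma_t$ says that a sum of squared minors, a polynomial $f_{\mathcal P}(A,E,C)$, does not vanish. This polynomial is nonzero at $(A_*,E_*,C_*)$. There are countably many patterns, which proves statement 1.

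For statement 2, note that $A_*-I$ is nilpotent of index $n$, hence similar to the nilpotent companion matrix. Since $(e^{A_cT_s}-I)/T_s\to A_c$, the matrix $e^{A_cT_s}-I$ is cyclic for small $T_s>0$. Its companion form tends to the nilpotent one as $T_s\to0$. Hence the matrices $e^{A_cT_s}$ are similar to matrices that converge to $A_*$.

The space $\mathcal Y(\mathcal P)$ does not depend on the state coordinates. It follows that $f_{\mathcal P}(e^{A_cT_s},E,C)\ne0$ for some $(T_s,E,C)$. Viewed as a polynomial in $(E,C)$, this expression therefore has a coefficient that is a nonzero analytic function of $T_s$. We exclude the countably many zeros of one such coefficient for each pattern. ∎

**Lemma 7 (Known pattern).** For a regular system and any pattern on $[0,N]$, the following hold.

1. $\dim K_t=q_t$ and $\dim K_t^-=\min(n,z_t)$.
2. Every hidden trajectory has $x_t=0$ if and only if

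$$
\exists\,\tau\in[t,N]:\quad q_\tau=0\quad\text{and}\quad z_j\le n\ \text{ for all } t<j\le\tau. \tag{4}
$$

*Proof.* Applying regularity to consecutive horizons and using (3) gives

$$
\dim K_t^--\dim K_t=\min(n,z_t)-q_t .
$$

By induction, $\dim K_t\le q_t$. Now stop the pattern at $t$ and append $n$ steps without events. By regularity, these steps increase $\dim\mathcal Y$ by $q_t$. They can increase it by at most $\dim K_t$. This proves statement 1.

($\Leftarrow$) If $z_j\le n$, the map $(x,d)\mapsto Ax+E_{S_j}d$ from $K_{j-1}\times\mathbb R^{a_j}$ onto $K_j^-$ acts between spaces of equal dimension, so it is injective. A hidden trajectory has $x_\tau=0$, and backward induction gives $x_t=0$.

($\Rightarrow$) Let $V$ be the space of restrictions of hidden trajectories to the state $x_t$ and the amplitudes at times in $(t,N]$. By regularity and by summing (2),

$$
\dim V=q_t+\sum_{j>t}(a_j+b_j-\gamma_j)=q_N+\sum_{j>t}(z_j-n)^+ .
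$$

Let $V'\subseteq V$ be the subspace where $x_t=0$. Its dimension is given by the same formula, with the backlog $q',z'$ restarted from $q'_t=0$. To see this, replace the pattern up to time $t$ by $n$ steps without events.

By monotonicity, $q'_j\le q_j$ and $z'_j\le z_j$. Suppose that (4) fails. Then $q_t>q'_t$, and this strict inequality persists as long as $q_j>0$ and $z_j\le n$. If an overflow occurs after $t$, the first one satisfies $(z_j-n)^+>(z'_j-n)^+$. If none occurs, then $q_N>q'_N$. In both cases $V'\ne V$. ∎

Let $v$ be the first column of $E$. Consider $n$ steps without events, after which all sensors are attacked and the first input channel is active at $n$ chosen times. Lemma 7 gives, for every regular system,

$$
A^{j_1}v,\dots,A^{j_n}v\ \text{ are linearly independent for all } 0\le j_1<\dots<j_n. \tag{5}
$$

In particular, the cyclicity assumption in Theorem 6 cannot be dropped.

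### B. Representation from historical data

Put $W=\mathrm{col}(X_p,U,X_f)$ and $\nu=n+m+r$.

**Definition 8 (Signature).** A nonzero vector $h$ in the row space of $W$ is a signature if its zero set $Z=\{t:h_t=0\}$ is nonempty and

$$
\operatorname{rank}W_{Z\setminus\{t\}}=\operatorname{rank}W-1\qquad\text{for all }t\in Z .
$$

A signature is determined by its zero set up to scaling. All signatures can therefore be found by finitely many rank tests on the data.

**Assumption 9 (Excitation).** For each channel $i$, let $Z_i$ be the zero set of the $i$-th row of $D$. Then $\nu\le|Z_i|<T$. Moreover, for every nonempty set $J$ of other channels, some channel of $J$ is active at each of at least $|J|+1$ times in $Z_i$.

**Lemma 10.** Let the system be regular and let Assumption 3 hold. With probability one:

1. Every signature is a multiple of a row of $D$.
2. Assumption 9 holds if and only if $\operatorname{rank}W=\nu$ and there are $r$ linearly independent signatures.
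3. In that case, let $H$ have these signatures as rows. The trajectories of (1) are exactly the sequences

$$
x_j=X_pg_j,\quad x_{j+1}=X_fg_j,\quad u_j=Ug_j,\quad y_j=Yg_j+\phi_j, \tag{6}
$$

with $g_j\in\mathbb R^T$. The vector $Hg_j$ equals $d_j$ up to a fixed permutation and nonzero scaling of its entries.

*Proof.* Since $X_f=AX_p+BU+ED$ and $E$ is injective, $W$ has the same row space as $M=\mathrm{col}(X_p,U,D)$. For a set $Z$ of times, form the bipartite graph that joins channel $i$ to $t\in Z$ when $D_{it}\ne0$. Let $\mu(Z)$ be its matching number. We claim that, almost surely,

$$
\operatorname{rank}M_Z=\min\{|Z|,\ n+m+\mu(Z)\}\qquad\text{for all }Z. \tag{7}
$$

The upper bound follows from $\operatorname{rank}D_Z\le\mu(Z)$. The minors of $M_Z$ are polynomials in $\bar x_0$, $U$ and the amplitudes, so it suffices to attain the bound at one point.

Let $D$ equal $\varepsilon$ on a maximum matching and zero elsewhere. Let $U$ equal $\varepsilon$ at $\min(m,|Z|-\mu(Z))$ positions, lying in distinct rows and distinct unmatched columns of $Z$, and zero elsewhere. Take $\bar x_0=v$. Divide the rows of $U$ and $D$ by $\varepsilon$ and let $\varepsilon\to0$. The columns of $X_p$ tend to $A^tv$. By (5), the limiting matrix has the rank in (7), and so does $M_Z$ for small $\varepsilon\neq0$.

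*Statement 1.* Let $h$ be a signature with zero set $Z$. Then $\operatorname{rank}M_Z=\operatorname{rank}M_{Z\setminus\{t\}}<|Z|$ for all $t\in Z$. By (7), $\operatorname{rank}M_Z=n+m+\mu(Z)$ and $\mu(Z\setminus\{t\})=\mu(Z)$.

By König's theorem, the graph has a vertex cover $J$ of size $\mu(Z)$. This cover contains no time $t$, because deleting that time would lower $\mu$. So $J$ consists of channels, and the rows of $D$ outside $J$ vanish on $Z$. The other $n+m+|J|$ rows of $M_Z$ must then be independent. Hence the vectors of the row space that vanish on $Z$ are spanned by the rows of $D$ outside $J$. These vectors form a space of dimension $\operatorname{rank}M-\operatorname{rank}M_Z=1$, so $h$ is a multiple of one such row.

*Statement 2.* By Hall's theorem, the last requirement of Assumption 9 says that $\mu(Z_i\setminus\{t\})=r-1$ for all $t\in Z_i$. Under Assumption 9, (7) thus gives $\operatorname{rank}M_{Z_i\setminus\{t\}}=\nu-1$. The $i$-th row of $D$ is nonzero and vanishes on $Z_i$. So $\operatorname{rank}M=\nu$, and this row is a signature.

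Conversely, suppose that the rank is $\nu$ and that there are $r$ independent signatures. By statement 1, every row of $D$ is a signature. Then (7) gives $\nu\le|Z_i|<T$ and $\mu(Z_i\setminus\{t\})=r-1$.

*Statement 3.* The matrix $M$ has full row rank, so $Mg_j$ takes every value $\mathrm{col}(x_j,u_j,d_j)$. Multiplying $X_f=AX_p+BU+ED$ and $Y=CX_p$ by $g_j$ gives (6). The claim about $H$ follows from statement 1. ∎

**Remark 11.** When $r$ is known, statement 2 makes Assumption 9 checkable from the available data. A short record usually satisfies it. Suppose that the entries of $D$ are active independently with probability $\pi\le1/2$. Then Assumption 9 holds with probability at least $1-\delta$ once

$$
T\ge c_0\big(n+m+r+\pi^{-1}\log(2r/\delta)\big),
$$

where $c_0$ is an absolute constant. Indeed, for $|J|=j$ the relevant count is binomial with mean $\bar\mu\ge T\min(1,\pi j)/4$, and it falls below $\bar\mu/2$ with probability at most $e^{-\bar\mu/8}$. We take a union bound over at most $r^{j+1}$ pairs $(i,J)$ for each $j\le1/\pi$, and at most $r2^r$ remaining pairs. The bounds on $|Z_i|$ follow in the same way.

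### C. Existence and design

We first treat worst-case amplitudes. For a budget with $2\rho<p$, choose $t_0\ge0$ such that

$$
n+2\beta(t_0+1)\le p(t_0+1). \tag{8}
$$

For $t\ge t_0$, the observer solves

$$
\min_{g,\phi}\ \sum_{j=t-t_0}^{t+k}\|y_j-Yg_j-\phi_j\|^2 \tag{9}
$$

subject to $Ug_j=u_j$, $X_fg_j=X_pg_{j+1}$, and admissibility of $(Hg,\phi)$ within the window. It returns $\hat x_t=X_pg_t$. Problem (9) is a minimum over finitely many linear least-squares problems.

**Theorem 12 (Worst-case data-driven UIO).** For a budget $\beta$ and a delay $k\ge0$, consider the conditions

$$
2\beta(\ell)\le n+p(\ell-1)\quad\text{for all }\ell\ge1, \tag{10}
$$

$$
2\beta(\ell)\le p\ell\quad\text{for some }1\le\ell\le k+1. \tag{11}
$$

1. Let the system be regular, let Assumptions 3 and 9 hold, and let $2\rho<p$. Suppose that (10) and (11) hold. With probability one over the historical data, (9) gives $\hat x_t=x_t$ for all $t\ge t_0$ and all admissible trajectories. If noise $w$ is added to the online outputs, then $\|\hat x_t-x_t\|\le c\|w_{[t-t_0:t+k]}\|$, where $c$ does not depend on $t$, $x_0$, $u$, $d$ or $\phi$.
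2. Let $2\beta(1)\le r$. If (10) or (11) fails, then no system (1), regular or not, has a UIO with delay $k$ for $\beta$, even when its model is known.

Condition (11) implies $2\rho\le p$. Hence (10) and (11) are necessary and sufficient for regular systems whenever $2\beta(1)\le r$ and $2\rho\ne p$.

*Proof.* *Statement 1.* Shift the window to $[0,t_0+k]$. By Lemma 10, the feasible points of (9) describe the admissible trajectories with the given $u$. The difference of two of them follows a pattern with at most $2\beta(\ell)$ events in any $\ell$ consecutive times. We verify (4) at time $t_0$ for every such pattern.

If $q_0,\dots,q_{t_0}$ were all positive, (2) would give $q_{t_0}\le n+2\beta(t_0+1)-p(t_0+1)$, contradicting (8). Let $s\le t_0$ be the last time in $[0,t_0]$ with $q_s=0$. If $s=t_0$, we are done. Otherwise, as long as $q_{s+1},\dots,q_{s+\ell-1}$ are positive,

$$
z_{s+\ell}+b_{s+\ell}\le2\beta(\ell)-p(\ell-1).
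$$

By (10), no overflow occurs up to and including the next zero of the backlog. By (11), that zero occurs no later than $s+k+1\le t_0+k$. So (4) holds.

By Lemma 7, the difference of the states at $t_0$ is a linear function of the difference of the outputs on the window. There are finitely many patterns, so these linear maps have a common bound $c/2$. The true trajectory is feasible in (9) with residual norm $\|w\|$. The minimizer's output therefore differs from the noiseless output by at most $2\|w\|$. Both claims follow.

*Statement 2.* We take $u=0$ and $\phi=0$. We first construct a finitely supported input $e$ with at most $2\beta(\ell)$ nonzero entries in any $\ell$ consecutive steps. Its response from $x_0=0$ will satisfy

$$
x_{t_*}\ne0\quad\text{and}\quad y_{[0:t_*+k]}=0\qquad\text{for some }t_*. \tag{12}
$$

Suppose that (10) fails at $\ell$. Set $\beta(0)=0$, and allow $2\beta(j)-2\beta(j-1)$ entries of $e_{j-1}$ to be nonzero, for $j=1,\dots,\ell$. By subadditivity, this number is at most $2\beta(1)\le r$, and the required bound on windows holds. There are $2\beta(\ell)$ unknowns, and only $n+p(\ell-1)$ equations in $x_\ell=0$, $y_{[1:\ell-1]}=0$. A nonzero solution has zero output forever. Since $E$ is injective, it produces a nonzero state, and (12) holds.

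Suppose instead that (11) fails. Let $\mathcal T_j$ be the block Toeplitz matrix mapping $e_{[0:j-1]}$ to $y_{[1:j]}$, with $\operatorname{rank}\mathcal T_0=0$. Deleting its last block row leaves $[\mathcal T_{j-1}\ \ 0]$, so $\operatorname{rank}\mathcal T_j-\operatorname{rank}\mathcal T_{j-1}\le p$. The last $j$ block columns of $\mathcal T_{k+1}$ have the same rank as $\mathcal T_j$.

Working backwards, we can therefore span the last $k$ block columns using at most $p$ columns from each. Any $p+1$ columns of the first block are dependent modulo this span, and such columns exist because $p+1\le2\beta(1)\le r$. We obtain $e\in\ker\mathcal T_{k+1}$ with $e_0\ne0$. Any $\ell\le k+1$ steps contain at most $p\ell+1\le2\beta(\ell)$ of its nonzero entries. Longer windows are covered by the monotonicity of $\beta$. So (12) holds with $t_*=1$.

In either case, list the nonzero entries of $e$ chronologically and assign them alternately to $d$ and $-d'$. Then $e=d-d'$, and both $d$ and $d'$ are admissible. Now apply infinitely many bursts, each a shifted copy of $d$ or $d'$. Since $\beta$ is unbounded, the whole input is admissible if the gaps grow fast enough.

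At each burst, the two choices lead to the same estimate at relative time $t_*$, while the states differ by the fixed vector $x_{t_*}$. Choosing each time the burst with the larger error gives an error of at least $\|x_{t_*}\|/2$ infinitely often. ∎

The factor two in Theorem 12 is caused by amplitudes chosen to imitate another admissible input. It disappears when the amplitudes are random. The observer now considers all solutions of (6) on $[0,t+k]$ that match the measured $u$ and $y$. It selects one whose events minimize

$$
\gamma_0+\dots+\gamma_{t+k}, \tag{13}
$$

and returns $\hat x_t=X_pg_t$. It needs neither a budget nor the law of the events.

**Theorem 13 (Mean-activity threshold).** Let the online pattern be random. Suppose that, given the pattern, $x_0$ and the amplitudes up to any finite time have a joint density. In statements 1 and 2, let the system be regular and let Assumptions 3 and 9 hold. In statements 2 and 3, let $(S_t,F_t)_{t\ge1}$ be stationary and ergodic, with mean activity $\lambda=\mathbb E[a_t+b_t]$.

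1. Almost surely, the observer (13) gives $\hat x_t=x_t$ whenever

$$
\exists\,\tau\in[t,t+k]:\quad\gamma_\tau<p\quad\text{and}\quad z_j<n\ \text{ for all }t<j\le\tau. \tag{14}
$$

2. Let $\lambda<p$ and $\varepsilon>0$. There are $k$ and $n_0$, depending only on $\varepsilon$, $p$ and the law of the pattern, such that $\limsup_t\mathbb P(\hat x_t\ne x_t)\le\varepsilon$ whenever $n\ge n_0$.
3. Let $\lambda>p$ and let $u$ be deterministic. Consider any system (1), and any estimates of $x_{[0:N]}$ that are measurable functions of $y_{[0:N]}$, the model and the pattern. Almost surely, the fraction of times $t\le N$ with $\hat x_t\ne x_t$ has limit inferior at least $(\lambda-p)/(2r)$.

*Proof.* *Statement 1.* Subtract the response to $u$, and condition on the true pattern $\mathcal P$. The output has a density on $\mathcal Y(\mathcal P)$. Almost surely, it avoids each of the finitely many proper subspaces of the form $\mathcal Y(\mathcal P)\cap\mathcal Y(\mathcal P')$. Every pattern $\mathcal P'$ that explains the output thus has $\mathcal Y(\mathcal P')\supseteq\mathcal Y(\mathcal P)$. By regularity, (13) minimizes $\dim\mathcal Y(\mathcal P')$, so the selected pattern has $\mathcal Y(\mathcal P')=\mathcal Y(\mathcal P)$.

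Mark the quantities of the union $\tilde{\mathcal P}=\mathcal P\cup\mathcal P'$ with a tilde. Its output space is $\mathcal Y(\mathcal P)+\mathcal Y(\mathcal P')=\mathcal Y(\mathcal P)$. Projecting onto initial time segments gives $\tilde\gamma_j=\gamma_j$ for all $j$. Since $\gamma_\tau<p$, we have $\tilde q_\tau=0$.

Suppose that $\tilde z_j>n$ for some $j\in(t,\tau]$. Then $\min(n,\tilde z_j)>z_j$, and (2) gives $\tilde q_j>q_j$. This strict inequality propagates up to time $\tau$, because $z_i<n$, $\tilde a_i\ge a_i$, $\tilde b_i\ge b_i$ and $\tilde\gamma_i=\gamma_i$ on the way. This contradicts $\tilde q_\tau=0$. So $\tilde{\mathcal P}$ satisfies (4). The difference between the true and the selected trajectory is hidden for $\tilde{\mathcal P}$, and Lemma 7 gives $\hat x_t=x_t$.

*Statement 2.* Extend $\xi_j=a_j+b_j-p$, $j\ge1$, to a two-sided stationary sequence. Following Loynes [24], define

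$$
Q_t=\sup_{\ell\ge0}\sum_{j=t-\ell+1}^{t}\xi_j .
$$

Since $\mathbb E\xi_j<0$, this process is finite and stationary, and $Q_t=(Q_{t-1}+\xi_t)^+$. From $q_0\le n$ and $q_t\le(q_{t-1}+\xi_t)^+$ we get

$$
q_t\le\max\Big\{Q_t,\ n+\sum_{j=1}^t\xi_j\Big\}.
$$

So, almost surely, $q_t\le Q_t$ for all large $t$.

Let $\tau\ge t$ be the first time with $Q_{\tau-1}+\xi_\tau<0$. It is finite because the drift is negative. For large $t$, condition (14) holds as soon as

$$
\tau-t\le k\qquad\text{and}\qquad\max_{t<j\le\tau}(Q_{j-1}+a_j)<n, \tag{15}
$$

where an empty maximum is zero. The two left-hand sides are finite random variables whose laws depend on neither $t$ nor the system. Choose $k$ and $n_0$ so that each inequality fails with probability at most $\varepsilon/2$.

*Statement 3.* Fix the pattern on $[0,N]$. Let $\mathcal B$ be the set of times at which some hidden trajectory has a nonzero state. Counting unknowns and equations shows that the hidden trajectories form a space of dimension at least $n+\sum_{t}(a_t+b_t-p)$.

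A hidden trajectory is determined by $x_0$ and $d$. Since $E$ is injective, $d_{t-1}=0$ unless $t-1$ or $t$ lies in $\mathcal B$. The dimension is therefore at most $n+2r|\mathcal B|$, and

$$
|\mathcal B|\ge\frac1{2r}\sum_{t=0}^N(a_t+b_t-p).
$$

For $t\in\mathcal B$, take a hidden trajectory with $x_t\ne0$. Along each line in its direction the output is constant, while $x_t$ takes any given value at most once. By Fubini's theorem, $\hat x_t=x_t$ has probability zero. The ergodic theorem completes the proof. ∎

**Remark 14.** Condition (4) is necessary even for an observer that is told the pattern. Since $q_\tau=0$ means $\min(n,z_\tau)+b_\tau\le p$, condition (14) is the same condition with strict inequalities. One spare output and one spare state dimension therefore compensate for not knowing where the events occur.

**Remark 15.** If the $\xi_j$ are independent and identically distributed, the error probability in statement 2 decays exponentially. Choose $\alpha>0$ with $\theta=\mathbb Ee^{\alpha\xi_j}<1$. If (15) fails, then either $\sum\xi_j\ge0$ on an interval $[s,t+k]$ with $s\le t$, or $\sum\xi_j\ge n-r$ on an interval containing $t$. Chernoff's bound and a union bound give

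$$
\limsup_t\mathbb P(\hat x_t\ne x_t)\le\frac{\theta^{k+1}}{1-\theta}+\frac{\theta\,e^{-\alpha(n-r)}}{(1-\theta)^2}.
$$

**Remark 16.** The signature search and the problems (9) and (13) can take exponential time, and the constant $c$ can be large. Moreover, Theorem 6 does not cover matrices $E$ and $C$ with prescribed zero entries. For a particular system whose representation (6) is available, exactness of (9) can be checked by one rank test for each pattern on the window.

## IV. Switching Loads in DC Microgrids

In the microgrid application of [4], the unknown inputs include load currents, and the attack is a constant bias that starts at an unknown time. Piecewise-constant loads and biases have intermittent increments. The increments of all signals again satisfy (1), so our results apply to differenced data. An event is then the switching of one load or a change in one sensor bias.

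Consider a regular model with $r$ loads, where $10\le r\le n$, and the budget

$$
\beta(\ell)=4+\lceil\ell/4\rceil .
$$

It allows five simultaneous events, and one event every four steps in the long run. Condition (10) holds for every $p\ge1$, and $2\rho=1/2<p$. Theorem 12 gives the following minimal delays.

| Number of sensors $p$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Minimal delay $k$ | 15 | 5 | 3 | 1 | 0 |

A UIO for arbitrary loads needs at least $r$ sensors, and a design for five events at every step needs at least ten. Here, after the initial transient, a single sensor recovers every state increment. It also locates every switching event and every change in the attack, whatever the value of $r$. One state measurement taken after the transient then fixes the state itself. Some such anchor is unavoidable when $r>p$, because the equations $(A-I)x+Ed=0$ and $Cx=0$ have a solution with $x\ne0$.

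The results also bear on privacy. In [4], the loads are withheld from neighboring units in order to protect consumers. For a regular model whose differenced record satisfies Assumptions 3 and 9, Lemma 10 shows that this is not enough. The shared record reveals the switching history of each load, up to scale and labeling.

## V. Conclusions and Perspectives

For generic linear systems, the uncertainty created by intermittent unknown inputs and sensor attacks follows the queue (2) exactly. The number of sensors must be compared with twice the activity rate for worst-case amplitudes, and with the mean activity for random ones. The system order limits the size of the bursts, and the delay is the time needed to clear them. Observers attaining these limits can be built from one sufficiently exciting noiseless record. Open questions include the boundary cases $2\rho=p$ and $\lambda=p$, efficient algorithms, noisy historical data, and the corresponding law for systems with a prescribed network structure.
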